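\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Bypassing the Odd Cycle: A Short Proof of Exactness\\ for the Regularized Maximum $s$-Plex Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bellesso, Bomze, and Rinaldi characterized the local maximizers of a regularized cubic formulation of the maximum $s$-plex problem. We give a short, self-contained proof of their theorem under the same hypotheses. A degree count replaces the half-integrality theorem for the fractional $b$-matching polytope. Comparison with one concave function replaces both the second-order optimality conditions and the results imported from the clique case. As a by-product, we weaken their condition $\psi'(\frac12)<-\frac12$ on the missing-edge regularizer to $\psi'(\frac12)\le-\frac29$, which is best possible.
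\end{abstract}

\noindent\textbf{Key words.} maximum $s$-plex, Motzkin--Straus formulation, regularization, local maximizers

\section{Introduction}
Motzkin and Straus \cite{MS} expressed the clique number of a graph through a quadratic program on the standard simplex. Their program can have spurious maximizers, whose supports are not cliques. Bomze \cite{Bomze} removed them by adding a quadratic term, and Hungerford and Rinaldi \cite{HR} extended this to a large class of symmetric convex regularizers.

An $s$-plex \cite{SF} is a relaxed clique in which every vertex may miss up to $s-1$ of the others. Stozhkov et al.\ \cite{SBBB} gave cubic Motzkin--Straus formulations for $s$-plexes and for $s$-defective cliques, with one extra variable per missing edge. The formulation for $s$-defective cliques was regularized in \cite{BRZ}. The one for $s$-plexes is harder, because its extra variables range over a polytope with fractional vertices. Bellesso, Bomze, and Rinaldi \cite{BBR} found suitable regularizers for it. Their main theorem \cite[Theorem~3.5]{BBR} lists all local maximizers and shows that each is strict and encodes an $s$-plex.

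To our knowledge, theirs is the only proof of this theorem. For necessity, it uses the half-integrality of the fractional $b$-matching polytope \cite{Johnson} and then the characterization of local maximizers in \cite{HR}. For sufficiency, it takes two gradient inequalities from \cite{HR}, determines the critical cone, computes the Hessian on that cone, and applies second-order sufficient conditions. The proofs for cliques in \cite{HR} and \cite[Theorem~3.1]{MEW}, and for $s$-defective cliques in \cite{BRZ}, also rest on such conditions.

The proof given here uses none of these results. It needs only basic convexity, the mean value theorem, and the fact that a homogeneous linear system with more unknowns than equations has a nonzero solution. Our contributions are the following.
\begin{itemize}
\item We prove integrality without describing the vertices of the polytope. If the slope condition on the regularizer is applied first, every fractional value exceeds $\frac12$. A tight degree constraint that involves one fractional edge then involves at least three, and there are too few such constraints to hold the fractional edges in place.
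\item We prove strict local optimality from one upper bound on the objective, which is symmetric and concave in the vertex variables and independent of the edge variables. It handles both blocks of variables at once, and no gradient, critical cone, or restricted Hessian has to be computed for this implication.
\item In a supplement to the proof, we find the exact threshold for the slope condition. This answers, for conditions uniform over all graphs, the question in \cite[Section~7]{BBR} of how far that hypothesis can be weakened.
\end{itemize}

Several ideas come from earlier work, although we prove everything we use. Shifting weight between nonadjacent vertices goes back to \cite{MS}. Lemma~\ref{lem}(b) and its use to identify a maximal clique follow \cite[Propositions~2.1 and~2.2]{HR}. Exchanging two coordinates to find the sign of a derivative is done for the regularizer alone in \cite[Lemma~2.4]{HR}, and optimality conditions along edge directions are developed in \cite{HH}. Lowering a single fractional coordinate is the idea of \cite{BBR}. Counting fractional variables against tight constraints is a standard rounding technique; see, e.g., \cite{BF}.

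Section~\ref{sec2} fixes the notation and hypotheses. Section~\ref{sec3} contains the whole proof, together with the global version of the theorem. Section~\ref{sec4} treats the threshold, and Section~\ref{sec5} concludes.

\section{Notation and preliminaries}\label{sec2}
We keep the notation of \cite{BBR}. Fix a positive integer $s$ and a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$. The set of missing edges is $\bar E=\binom V2\setminus E$, and $\bar E(S)=\bar E\cap\binom S2$ for $S\subseteq V$. The set $S$ is an \emph{$s$-plex} if no vertex lies on more than $s-1$ members of $\bar E(S)$.

Unit vectors are written $e_v$ for $v\in V$ and $e_c$ for $c\in\bar E$. Let $\Delta_n=\{x\in\mathbb R^n: x\ge0,\ \sum_v x_v=1\}$. For nonempty $S\subseteq V$, the face $\Delta(S)=\{x\in\Delta_n:\operatorname{supp}(x)\subseteq S\}$ has barycenter $x(S)=\frac1{|S|}\sum_{v\in S}e_v$. The missing-edge variables range over
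\[
P'_s(G)=\Big\{y\in[0,1]^{\bar E}:\ \sum_{c\ni v}y_c\le s-1\ \text{ for all }v\in V\Big\}.
\]
For binary $y^*$, the \emph{auxiliary graph} $G^*$ has vertex set $V$ and edge set $E\cup\operatorname{supp}(y^*)$.

The regularized formulation is
\begin{equation}\label{P}
\max\{h_G(x,y):(x,y)\in\Delta_n\times P'_s(G)\},
\end{equation}
where
\begin{equation}\label{h}
h_G(x,y)=2\sum_{\{i,j\}\in E}x_ix_j+2\sum_{\{i,j\}\in\bar E}y_{ij}x_ix_j+\Phi(x)+\sum_{c\in\bar E}\psi(y_c).
\end{equation}
The functions $\Phi$ and $\psi$ are of class $C^2$ on open sets containing $\Delta_n$ and $[0,1]$, respectively. The hypotheses of \cite{BBR} are:
\begin{itemize}
\item[(C1)] $\nabla^2\Phi(x)$ is positive definite for all $x\in\Delta_n$;
\item[(C2)] $\nabla^2\Phi(x)-2\mathbb I_n$ is negative definite for all $x\in\Delta_n$;
\item[(C3)] on $\Delta_n$, $\Phi$ is invariant under permutations of the coordinates;
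\item[(R1)] $\psi(0)=\psi(1)=0$;
\item[(R2)] $\psi'(\frac12)<-\frac12$;
\item[(R3)] $\psi''>0$ on $[0,1]$.
\end{itemize}

\section{General regularized formulation}\label{sec3}
We study $h_G$ on the larger set $Q=\Delta_n\times[0,1]^{\bar E}$, where we compare it with
\[
K(x)=1-\|x\|_2^2+\Phi(x).
\]

\begin{lemma}\label{lem}
The following statements hold.
\begin{itemize}
\item[(a)] $h_G(x,y)\le K(x)$ on $Q$, with equality if $y$ is binary and equals $1$ on $\bar E(\operatorname{supp}(x))$.
\item[(b)] For nonempty $S\subseteq V$, the only local or global maximizer of $K$ on $\Delta(S)$ is $x(S)$.
\item[(c)] On $Q$, the function $h_G$ is strictly convex in $y$. If $\{i,j\}\in\bar E$ and $y_{ij}=0$, it is also strictly convex in the direction $(e_i-e_j,0)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Expanding $(\sum_v x_v)^2=1$ gives
\[
h_G(x,y)=K(x)-2\sum_{\{i,j\}\in\bar E}(1-y_{ij})x_ix_j+\sum_{c\in\bar E}\psi(y_c).
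\]
By (R1) and (R3), $\psi$ is nonpositive on $[0,1]$ and vanishes at the endpoints.

(b) By (C2), $K$ is strictly concave, so it has exactly one local maximizer on $\Delta(S)$, which is global. By (C3), this point is fixed by all permutations of $S$, so it is $x(S)$.

(c) The first two sums in \eqref{h} are affine in $y$. If $y_{ij}=0$, they contain none of $x_i^2$, $x_j^2$, $x_ix_j$, so they are also affine along $(e_i-e_j,0)$. Now use (R3) and (C1).
\end{proof}

\begin{theorem}[{\cite[Theorem~3.5]{BBR}}]\label{main}
For $z^*=(x^*,y^*)\in\Delta_n\times P'_s(G)$, these conditions are equivalent:
\begin{itemize}
\item[(i)] $z^*$ is a local maximizer of \eqref{P};
\item[(ii)] $z^*$ is a strict local maximizer of \eqref{P};
\item[(iii)] $y^*$ is binary and $x^*=x(C)$, where $C$ is an $s$-plex of $G$ and a maximal clique of $G^*$, and $y^*_c=1$ for all $c\in\bar E(C)$.
\end{itemize}
When they hold, $h_G(z^*)=1-\frac1{|C|}+\Phi(x(C))$.
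\end{theorem}
\begin{proof}
\fbox{(i)$\Rightarrow$(iii)} Let $F=\{c\in\bar E:0<y^*_c<1\}$. Let $T$ be the set of vertices $v$ that lie on an edge of $F$ and satisfy $\sum_{c\ni v}y^*_c=s-1$. We claim that
\begin{equation}\label{count}
|F|\le|T|.
\end{equation}
Otherwise the equations $\sum_{c\ni v}w_c=0$, $v\in T$, have a nonzero solution $w$ supported on $F$. Both points $(x^*,y^*\pm\varepsilon w)$ are feasible for small $\varepsilon>0$, and by Lemma~\ref{lem}(c) one of them is better than $z^*$, a contradiction.

For $\{i,j\}\in F$, lowering $y^*_{ij}$ preserves feasibility, so the partial derivative $2x^*_ix^*_j+\psi'(y^*_{ij})$ is nonnegative. Hence $\psi'(y^*_{ij})\ge-\frac12>\psi'(\frac12)$, which gives $\frac12<y^*_{ij}<1$. The fractional values at a vertex of $T$ have an integer sum, whereas a sum of one or two numbers from $(\frac12,1)$ is never an integer. So every vertex of $T$ lies on at least three edges of $F$, and
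\[
3|T|\le2|F|\le2|T|.
\]
Thus $T$ and $F$ are empty, and $y^*$ is binary.

If distinct $i,j\in\operatorname{supp}(x^*)$ were nonadjacent in $G^*$, then for small $\varepsilon>0$ one of the feasible points $z^*\pm\varepsilon(e_i-e_j,0)$ would be better than $z^*$, again by Lemma~\ref{lem}(c). So $\operatorname{supp}(x^*)$ lies in a maximal clique $C$ of $G^*$. Then $y^*=1$ on $\bar E(C)$, and the degree constraints show that $C$ is an $s$-plex of $G$. By Lemma~\ref{lem}(a), $h_G(\cdot,y^*)=K$ on $\Delta(C)$, so $x^*=x(C)$ by Lemma~\ref{lem}(b).

\medskip
\fbox{(iii)$\Rightarrow$(ii)} Lemma~\ref{lem}(a) gives $h_G(z^*)=K(x(C))$, which is the stated value. Since $C$ is maximal, each $v\notin C$ has a non-neighbor $u(v)\in C$ in $G^*$. Consider the moves
\[
d_v=\tfrac1{|C|}\big(e_v-e_{u(v)},\,0\big)\quad(v\notin C),
\qquad
d_c=\big(0,\,(1-2y^*_c)e_c\big)\quad(c\in\bar E).
\]
The first kind exchanges two coordinates of $x^*$, and the second flips one coordinate of $y^*$. Each such move $d$ leads to a point of $Q$ and leaves $K$ unchanged. By Lemma~\ref{lem}(c) and (a),
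\[
\nabla h_G(z^*)^\top d<h_G(z^*+d)-h_G(z^*)\le K(x^*)-h_G(z^*)=0.
\]
By continuity, $\nabla h_G^\top d<0$ for all these moves throughout some ball $B$ centered at $z^*$.

Given $z=(x,y)\in Q$, transfer the weight $x_v$ of each $v\notin C$ to $u(v)$. Call the result $x'\in\Delta(C)$, and put $z'=(x',y^*)$. Then
\[
z-z'=\sum_{v\notin C}|C|\,x_v\,d_v+\sum_{c\in\bar E}|y_c-y^*_c|\,d_c
\]
is a nonnegative combination of the moves. As $z\to z^*$ we have $z'\to z^*$, so both points lie in $B$ when $z$ is close to $z^*$. The mean value theorem and Lemma~\ref{lem}(a),(b) then give
\[
h_G(z)\le h_G(z')=K(x')\le K(x^*)=h_G(z^*).
\]
The first inequality is strict unless $z=z'$, and the second is strict unless $z'=z^*$.

\medskip
\fbox{(ii)$\Rightarrow$(i)} This holds by definition.
\end{proof}

The global statement of \cite{BBR} follows from the same lemma.

\begin{corollary}\label{global}
A feasible point $(x^*,y^*)$ solves \eqref{P} globally exactly when $y^*$ is binary, $x^*=x(C)$ for a maximum $s$-plex $C$ of $G$, and $y^*=1$ on $\bar E(C)$.
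\end{corollary}
\begin{proof}
Consider the feasible points $(x(C),y)$ in which $C$ is a nonempty $s$-plex and $y$ is binary and equals $1$ on $\bar E(C)$. Every such $C$ occurs, since we may take $y$ to be the indicator vector of $\bar E(C)$. Global maximizers exist by compactness, and by Theorem~\ref{main} they are all of this form. The value at such a point is $K(x(C))$. It depends only on $|C|$ by (C3), and it increases strictly with $|C|$ by Lemma~\ref{lem}(b).
\end{proof}

\section{Regularization functions}\label{sec4}
The proof of the main theorem is now complete. To find the best constant in (R2), we examine the case of equality in \eqref{count}. This is where the odd cycles of \cite{Johnson} reappear.

\begin{proposition}\label{sharp}
Let $\psi$ satisfy (R1) and (R3).
\begin{itemize}
\item[(a)] Theorem~\ref{main} and Corollary~\ref{global} remain true if (R2) is replaced by $\psi'(\frac12)\le-\frac29$.
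\item[(b)] Suppose $\psi'(\frac12)>-\frac29$. Let $G$ be the edgeless graph on three vertices, $s=2$, and $\Phi(x)=\frac12\|x\|_2^2$. Then \eqref{P} has a local maximizer whose vertex support is not an $s$-plex.
\end{itemize}
\end{proposition}
\begin{proof}
(a) We used (R2) only to pass from \eqref{count} to $F=\emptyset$. Suppose $F\ne\emptyset$. The fractional values at a vertex of $T$ have an integer sum, so there are at least two of them. Hence
\[
2|T|\le\sum_{v\in T}\deg_F(v)\le2|F|\le2|T|.
\]
Equality holds throughout. So $F$ is a union of vertex-disjoint cycles with all their vertices in $T$, and consecutive values on each cycle sum to $1$.

Take one of these cycles. If it were even, alternating entries $\pm1$ along it would give a vector $w$ of the kind excluded in the proof of \eqref{count}. So it is odd, and all its values equal $\frac12$. The sum of $x^*_i+x^*_j$ over its edges is at most $2$. Some edge therefore has $x^*_i+x^*_j\le\frac23$, and thus $2x^*_ix^*_j+\psi'(\frac12)\le\frac29-\frac29=0$. By strict convexity, lowering $y^*_{ij}$ strictly increases $h_G$, a contradiction.

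(b) Let $x^*=(\frac13,\frac13,\frac13)$ and $y^*=(\frac12,\frac12,\frac12)$. The function $h_G(\cdot,y^*)$ has the constant value $\frac12+3\psi(\frac12)$ on $\Delta_3$. For $y\in P'_2(G)$ and $\{i,j,k\}=\{1,2,3\}$, put
\[
r_k=1-y_{ik}-y_{jk}\ge0,\qquad w^k=\tfrac12(e_{ij}-e_{ik}-e_{jk}),
\]
so that $y-y^*=\sum_k r_kw^k$. At $(x^*,y^*)$ we have $\nabla_yh_G^\top w^k=-\frac12\big(\frac29+\psi'(\frac12)\big)<0$ for each $k$, and these signs persist nearby. By the mean value theorem, $h_G(x,y)\le h_G(x,y^*)=h_G(x^*,y^*)$ for all feasible $(x,y)$ near $(x^*,y^*)$. The support $\{1,2,3\}$ of $x^*$ is not a $2$-plex.
\end{proof}

For example, the algorithm of \cite{BBR} uses $\psi(t)=\beta t(t-1)(t+\gamma)$ with $\gamma>1$, for which $\psi'(\frac12)=-\beta/4$. Condition (R2) requires $\beta>2$. By Proposition~\ref{sharp}, the positive values of $\beta$ for which Theorem~\ref{main} holds for all $G$, $s$, and $\Phi$ are exactly those with $\beta\ge\frac89$.

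\section{Conclusion}\label{sec5}
The characterization of local and global maximizers in \cite{BBR} follows from a degree count and the bound $h_G\le K$. The same count leads to the optimal slope condition $\psi'(\frac12)\le-\frac29$. Since the extremal example has only three vertices, a particular graph may admit a much weaker regularization. Thresholds that depend on the graph, as suggested in \cite{BBR}, remain to be studied.

\begin{thebibliography}{99}
\bibitem{BF} J.~Beck and T.~Fiala, \emph{``Integer-making'' theorems}, Discrete Appl. Math., 3 (1981), pp.~1--8.

\bibitem{BBR} E.~Bellesso, I.~M. Bomze, and F.~Rinaldi, \emph{Breaking the odd cycle: Regularization and first-order optimization for the maximum $s$-plex problem}, arXiv:2610.10205, 2026.

\bibitem{Bomze} I.~M. Bomze, \emph{Evolution towards the maximum clique}, J. Global Optim., 10 (1997), pp.~143--164.

\bibitem{BRZ} I.~M. Bomze, F.~Rinaldi, and D.~Zeffiro, \emph{Fast cluster detection in networks by first order optimization}, SIAM J. Math. Data Sci., 4 (2022), pp.~285--305.

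\bibitem{HH} W.~W. Hager and J.~T. Hungerford, \emph{Optimality conditions for maximizing a function over a polyhedron}, Math. Program., 145 (2014), pp.~179--198.

\bibitem{HR} J.~T. Hungerford and F.~Rinaldi, \emph{A general regularized continuous formulation for the maximum clique problem}, Math. Oper. Res., 44 (2019), pp.~1161--1173. Statement numbers refer to arXiv:1709.02486.

\bibitem{Johnson} E.~L. Johnson, \emph{Programming in networks and graphs}, technical report, Operations Research Center, University of California, Berkeley, 1965.

\bibitem{MEW} M.-A. Miri, B.~Emami, and P.~Wang, \emph{Standard quadratic formulations of many NP problems: A simplex-based compilation framework for combinatorial optimization}, arXiv:2610.01911, 2026.

\bibitem{MS} T.~S. Motzkin and E.~G. Straus, \emph{Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math., 17 (1965), pp.~533--540.

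\bibitem{SF} S.~B. Seidman and B.~L. Foster, \emph{A graph-theoretic generalization of the clique concept}, J. Math. Sociol., 6 (1978), pp.~139--154.

\bibitem{SBBB} V.~Stozhkov, A.~Buchanan, S.~Butenko, and V.~Boginski, \emph{Continuous cubic formulations for cluster detection problems in networks}, Math. Program., 196 (2022), pp.~279--307.
\end{thebibliography}

\end{document}
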